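\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}_{\ge 0}}

\title{Can a Bounded Lag Replace\\ Multidimensional Transaction Fees?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lavee, Nisan, Pai and Resnick showed that folding all the resources of a blockchain into one gas measure loses a factor $\alpha$ of capacity, where $1/\alpha$ is the value of a zero-sum game. We show that almost all of this loss can be avoided, with a single gas limit and against arbitrary block builders, if gas costs may change between blocks and replicas may fall behind by a bounded amount. In their model of additive resources, if each operation uses at most $r$ resources, an explicit repricing rule has loss $1+\eps$ with a lag of
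\[
(1+o(1))\,\frac{\alpha-1}{2\eps}\,\ln\frac r\eps
\]
blocks, for $\alpha\ge2$ and $\eps\to0$. The total number of resources does not enter. For all integers $\alpha\ge 2$ and $r\ge 1$ the bound is optimal in the worst case, including its constant. For every individual system with $n$ resources, every number $k$ of gas dimensions and every assignment of lags to resources, we determine the optimal loss within a factor $O(\log n)$. When each resource has an operation that uses it alone and $2\le k\le n/2$, the optimal loss with lag $\Delta$ is $1+\Theta(n/(k(1+\Delta)))$, so dimensions and lag are interchangeable. A single adaptive gas measure also approaches full capacity for non-additive resources, provided the feasible blocks form a convex, downward closed body.
\end{abstract}

\section{Introduction and Motivation}

A blockchain consumes computation, bandwidth, storage and other resources, and each has its own capacity. Designers would still prefer a single gas limit. A user then names one price, and a builder fills a block by sorting transactions by price per unit of gas. Lavee, Nisan, Pai and Resnick \cite{LNPR25} computed what this convenience costs. The best safe gas measure charges an operation for the largest share that it takes of any resource. It loses a factor $\alpha$ of capacity, the reciprocal of the value of a zero-sum game. They also pointed out that realistic instruction sets contain operations that use only one resource, in which case $\alpha$ can equal the number of resources. It appears that a designer must give up either capacity or simplicity.

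This conclusion rests on two requirements. Gas costs are fixed forever, and every block must fit within every capacity. But the purpose of a block limit is to let replicas keep up. For many resources it is enough that the unprocessed work stays bounded, since their burst capacity is well above their sustained capacity \cite{But22}. Dropping just one of the two requirements gains nothing. This paper determines what is gained by dropping both.

Consider two independent resources of capacity $1$, used in amounts $x$ and $y$. The best fixed limit is $x+y\le1$, which loses a factor of $2$. Any limit $qx+(1-q)y\le1$ with $0\le q\le 1$ admits every feasible block, but it also admits blocks that overload a resource. A natural response is to shift weight toward the resource that is behind. Doing so makes the other resource cheap, however, and the next builder may fill a block with it. The designer must limit both the persistent overload and these bursts, using a single inequality that is announced before the block is chosen.

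We show that this is always possible, and that the same parameter $\alpha$ now measures the required delay. Theorem~\ref{th:upper} gives the rule. Theorem~\ref{th:sharp} shows that it is asymptotically optimal in the worst case, and gives a closed-form curve that leads from loss $\alpha$ to loss $1$. Theorem~\ref{th:pure} finds the joint trade-off among loss, lag and number of dimensions for instruction sets in which every resource can be used alone. Theorem~\ref{th:every} treats every individual system, and allows some resources to have no lag at all. Theorem~\ref{th:convex} replaces additivity of resources by convexity.

Adapting the weights inside a single gas measure has been suggested before. Meister and Price \cite{MP24} describe a toy model of ``dynamic gas''. Kiayias, Koutsoupias, Panagiotakos and Zioga \cite{KKPZ25} propose slowly changing gas weights and leave their exploration open. We know of no earlier bounds on the trade-off between capacity and lag for such rules. Dynamic multidimensional prices \cite{DECA23} have low regret against the best fixed prices, under a separate hard limit on every resource \cite{ADM25}. EIP-8011 \cite{EIP8011} keeps one price but has several block constraints, and simulations indicate that one price with fixed weights underuses resources when demand varies \cite{WSLV26}. Our lag is the \emph{slackness} of Babaioff and Nisan \cite{BN25}, in the multidimensional form of Ben Eliezer and Nisan \cite{BEN26}.

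The proofs use several known ideas. Aggregating constraints according to their accumulated violation is the basis of approachability \cite{Bla56}, max-weight scheduling \cite{TE92} and multiplicative weights for packing \cite{PST95}. The usual analysis assumes a bound on the load of one step. Here the aggregated constraint has to enforce that bound itself, and a direct application then gives a lag that is quadratic in $1/\eps$ and grows with the number of resources. Our way of avoiding the extra $1/\eps$ is close to implicit exploration in bandit problems \cite{KNVM14,Neu15}. The use of potentials with a pole to remove logarithmic factors appears in \cite{AB09}.

\section{Model}

We start from the model of \cite{LNPR25}, with all capacities normalized to $1$. There are $m$ operations and $n$ resources. Operation $i$ uses $w_{ij}\ge0$ of resource $j$, and every operation uses some resource. A block is a vector $x\in\R^m$, and its load on resource $j$ is $\ell_j(x)=\sum_i x_iw_{ij}$. The \emph{feasible} blocks of the system $W=(w_{ij})$ are
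\[
P=\{x\ge0:\ \ell_j(x)\le1\text{ for all }j\}.
\]

A $k$-dimensional gas measure is a matrix $A\in\R^{m\times k}$. We write $A(x)=\max_s\sum_ix_iA_{is}$, and say that $A$ \emph{admits} $x$ if $A(x)\le1$. The \emph{loss} of $A$ is $\max_{x\in P}A(x)$. Thus a measure with loss $\lambda$ admits every feasible block scaled down by $\lambda$. The measure \emph{represents} $W$ if it admits only feasible blocks, that is, if $A(x)\ge\max_j\ell_j(x)$ for all $x\ge 0$.

Let $\alpha_k$ be the least loss of a $k$-dimensional measure that represents $W$. For $k=1$ the best measure is $g_i=\max_jw_{ij}$, and $\alpha_1$ is the \emph{approximability} characterized in \cite{LNPR25}. We need one more parameter, the largest total load of a feasible block:
\[
\nu=\max_{x\in P}\sum_j\ell_j(x).
\]
Clearly $\alpha_1\le\nu\le n$. We call $\nu/\alpha_1$ the \emph{overlap} of $W$. If each operation uses at most $r$ resources, then the overlap is at most $r$.

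\begin{definition}
An adaptive $k$-dimensional gas measure is a rule that, given the earlier blocks $x^1,\dots,x^{t-1}$, announces a $k$-dimensional measure $A^t$. The builder then chooses any block $x^t$ that $A^t$ admits. The rule has \emph{loss} $\lambda$ if every measure that it announces has loss at most $\lambda$. It has \emph{lag} $\Delta$ if, whatever the builders choose,
\[
\sum_{t\in T}\ell_j(x^t)\le|T|+\Delta
\]
for every resource $j$ and every interval $T$ of consecutive blocks. We denote by $\lambda_k(W,\Delta)$ the infimum of the losses achievable with lag $\Delta$.
\end{definition}

Equivalently, suppose that a replica completes one unit of work on each resource per block. Its \emph{backlog} starts at $b^0=0$ and evolves as
\[
b^t_j=\max\{0,\ b^{t-1}_j+\ell_j(x^t)-1\}.
\]
Lag $\Delta$ means that no backlog ever exceeds $\Delta$.

Neither guarantee makes any assumption on demand. In particular, the loss is not an average over time. Even when the replicas are far behind, the next block can be any feasible block scaled down by $\lambda$.

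\begin{observation}\label{obs:basic}
A fixed gas measure with finite lag represents $W$. An adaptive measure satisfies $\lambda_k(W,\Delta)\ge\max\{1,\alpha_k/(1+\Delta)\}$, and so $\lambda_k(W,0)=\alpha_k$.
\end{observation}

All proofs appear in the Appendix.

\section{Results}

The trade-off is governed by the function
\[
\Lambda(\alpha,\eta)=\frac{\alpha\eta}{\ln\bigl(1+\alpha(e^\eta-1)\bigr)},
\]
in which $\eta>0$ is the rate at which gas costs react to backlogs. It tends to $\alpha$ as $\eta\to\infty$ and to $1$ as $\eta\to0$, and it is at most $1+(\alpha-1)\eta/2$.

\begin{theorem}\label{th:upper}
Suppose that a $k$-dimensional measure represents $W$ with loss at most $\alpha$. For every $\Delta\ge0$ and $\eta>0$ there is an explicit adaptive $k$-dimensional measure with lag $\Delta$ and loss
\[
(1+\delta)^2\,\Lambda(\alpha,\eta),\qquad\text{where}\quad
\delta=\frac{\sqrt{\nu(e^\eta-1)}}{2\sinh\bigl(\eta(1+\Delta)/2\bigr)}.
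\]
In particular, if $W$ has overlap at most $r$ and $0<\eps\le1$, then a single dimension achieves loss $1+\eps$ with lag $\frac{\alpha_1}{\eps}\ln\frac{90r}{\eps}$.
\end{theorem}

For $k=1$ the rule charges operation $i$ the amount
\[
g^t_i=a\sum_jp^t_jw_{ij}+c\,g_i .
\]
Here $a$ and $c$ are constants, and the weights $p^t_j$ are given by a formula in the current backlogs. The first term steers usage away from resources that are behind. The second is a multiple of the measure of \cite{LNPR25}, and it limits bursts. That term adds $c\,\alpha_1$ to the loss, so for loss $1+\eps$ we can afford $c\approx\eps/\alpha_1$. This is how the value of the game becomes a delay.

The bound does not depend on the number of resources. For example, take a parallel chain with $C$ cores that limits total running time and also the time for which each account is locked. Suppose that an operation runs on one core and locks at most $r-1$ accounts. Then $\alpha_1\le C$, and one gas limit replaces all these limits with loss $1+\eps$ and lag $\frac C\eps\ln\frac{90r}\eps$, however many accounts there are.

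The next theorem shows that the constants in Theorem~\ref{th:upper} cannot be improved. Let $\mathcal W(\alpha,r)$ be the class of systems with approximability at most $\alpha$ and overlap at most $r$.

\begin{theorem}\label{th:sharp}
Let $\alpha\ge2$ and $r\ge1$ be integers.
\begin{enumerate}
\item[(a)] The least lag with which a single dimension achieves loss $1+\eps$ for every system in $\mathcal W(\alpha,r)$ is
\[
(1+o(1))\,\frac{\alpha-1}{2\eps}\,\ln\frac r\eps\qquad\text{as }\eps\to0,
\]
uniformly in $\alpha$ and $r$.
\item[(b)] For fixed $\alpha$, $k\ge1$ and $\eta>0$,
\[
\lim_{r\to\infty}\ \sup_{W\in\mathcal W(\alpha,r)}\lambda_k\Bigl(W,\frac{\ln r}{\eta}\Bigr)=\Lambda(\alpha,\eta).
\]
\end{enumerate}
Both lower bounds hold for a system with $\alpha r$ resources in which every operation uses exactly $r$ of them.
\end{theorem}

The lower bounds apply to all rules, including rules with unlimited memory that price each operation separately. The gains do not require extreme parameters, as Table~\ref{tab} shows for the example in the introduction.

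\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
Lag $\Delta$ & 0 & 8 & 32 & 128\\ \hline\hline
Loss at most & 2 & 1.26 & 1.09 & 1.03\\ \hline
Rate $\eta$ & -- & 0.47 & 0.17 & 0.052\\ \hline
\end{tabular}
\caption{\small One gas limit for two independent resources. The entries with positive lag evaluate Theorem~\ref{th:convex} at $m=2$.}
\label{tab}
\end{table}

\section{Adaptive $k$-Dimensional Measures}

A designer now has two ways to recover capacity: add dimensions, or tolerate lag. How do they compare? Say that $W$ has \emph{pure operations} if for each resource some operation uses that resource and no other. For these systems $\alpha_1=\nu=n$, and we can give the answer for every one of them.

\begin{theorem}\label{th:pure}
Let $W$ have $n\ge2$ resources and pure operations.
\begin{enumerate}
\item[(a)] The least lag with which a single dimension achieves loss $1+\eps$ is $(1+o(1))\frac{n-1}{2\eps}\ln\frac1\eps$ as $\eps\to0$.
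\item[(b)] For all $2\le k\le n/2$ and all $\Delta\ge0$,
\[
\lambda_k(W,\Delta)=1+\Theta\left(\frac{n}{k(1+\Delta)}\right),
\]
with absolute constants. The upper bound holds for every system with $n$ resources.
\end{enumerate}
\end{theorem}

The second dimension thus has a special role, as it removes the factor $\ln(1/\eps)$ from the lag. From there until $k=n/2$, only the product $k(1+\Delta)$ matters, up to constants.

\section{Practical Bounds}

So far all resources were additive and tolerated the same lag. We relax each of these assumptions in turn, and then discuss the use of the rules and the limits of the model.

\subsection{Resources That Cannot Lag}

State growth may run ahead of its budget for a long time, while the data of a block may have to arrive within its slot. Give each resource its own lag $\Delta_j\ge0$, and write $\lambda_k(W,\vec\Delta)$ for the optimal loss. The \emph{burst capacity} of resource $j$ is then $1+\Delta_j$.

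Let $\beta_k$ be the least value of $\max_{x\in P}A(x)$ over $k$-dimensional measures that enforce only the burst capacities, that is, that satisfy $A(x)\ge\max_j\ell_j(x)/(1+\Delta_j)$. For $k=1$ this is a linear program:
\[
\beta_1=\max_{x\in P}\ \sum_ix_i\max_j\frac{w_{ij}}{1+\Delta_j}.
\]

\begin{theorem}\label{th:every}
For every system $W$ with $n$ resources, every $k\ge1$ and all lags $\Delta_j\ge0$,
\[
\max\{1,\beta_k\}\ \le\ \lambda_k(W,\vec\Delta)\ \le\ 1+4\beta_k\ln\left(3+\frac{n^2}{\beta_k}\right).
\]
\end{theorem}

For $n\ge2$ the two sides differ by a factor $O(\log n)$, and for fixed $n$ both tend to $1$ as $\beta_k\to0$. This gives a designer a test for whether several gas dimensions are needed: repeat the calculation of \cite{LNPR25}, with each operation charged for its largest share of a \emph{burst} capacity. If $\beta_1$ is large, then no repricing rule makes one dimension adequate. If it is well below $1/\log n$, then one dimension recovers nearly all the capacity.

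\subsection{Non-additive Resources}

Under parallel execution, the time to execute a block need not be a sum over its operations \cite{LNPR25}. Let us assume only that the feasible blocks form a compact, convex, downward closed set $P\subseteq\R^m$ with non-empty interior. Convexity says that a slot can be divided between two feasible workloads. Loss is defined as before. Lag $\Delta$ now means that $\sum_{t\in T}x^t\in(|T|+\Delta)P$ for every interval $T$, which agrees with the earlier definition in the additive case.

\begin{theorem}\label{th:convex}
Let $P\subseteq\R^m$ be as above, and let $\eta,\Delta>0$ satisfy $e^{\eta\Delta}>m$. There is a single-dimensional adaptive measure with lag $\Delta$ and loss
\[
\frac{m\eta}{\ln\bigl(1+m(e^\eta-1)/\kappa\bigr)},\qquad\text{where}\quad\kappa=1+\frac{me^\eta}{e^{\eta\Delta}-m}.
\]
Moreover, replicas can execute one point of $P$ in each slot so that the unexecuted operations always lie in $\Delta P$. For fixed $m\ge2$ and $\eps\to0$, the least lag that gives loss $1+\eps$ in one dimension for every such $P$ is $(1+o(1))\frac{m-1}{2\eps}\ln\frac1\eps$.
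\end{theorem}

Asymptotically, then, no convex interaction among $m$ operations is harder to meter than $m$ independent resources.

\subsection{Using an Adaptive Measure}

With one dimension, a builder faces an ordinary knapsack problem. A small loss then gives a guarantee on value in each block, for every mempool. Gas costs also need not change in every block.

\begin{observation}\label{obs:use}
Consider a single-dimensional adaptive measure with loss $\lambda$ and lag $\Delta$.
\begin{enumerate}
\item[(a)] Suppose that transactions have non-negative additive values and that the operation vector of each lies in $\sigma P$. Sort them by value per unit of gas and take the longest prefix that is admitted. Its value is at least $1/\lambda-\sigma$ times that of any feasible fractional selection from the same mempool.
\item[(b)] For every integer $D\ge1$ there is a rule with loss $\lambda$ and lag $D(\Delta+2)$ that changes gas costs only once every $D$ blocks.
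\end{enumerate}
\end{observation}

\subsection{Modeling Assumptions}

The protocol must still keep track of all backlogs. What becomes single-dimensional is the limit that users and builders face. Bursts are also real, since one block may load a resource far beyond its sustained capacity. Observation~\ref{obs:basic} shows that any rule with loss far below $\alpha_1$ must allow this.

Reading the backlog as a delay assumes that each resource can work through its own queue. In Theorem~\ref{th:convex} it assumes that pending operations can be divided and reordered. We do not model dependencies between transactions. Finally, as in \cite{LNPR25}, we study capacity. We do not analyze strategic bidding, or the interaction of changing gas costs with a base fee.

\appendix
\section{Appendix}

\subsection{Three Lemmas}

Throughout, $\mu=e^\eta-1$. The function $F(s)=s/(e^s-1)$ is positive and has negative derivative on $[0,\infty)$, with $F(0)=1$ and $F'(0)=-1/2$. It is convex, because $F(s)=\frac s2\coth\frac s2-\frac s2$ and $(u\coth u)''=2(u\coth u-1)/\sinh^2u\ge0$. Hence $F(s)\ge1-s/2$, and $(1-F(s))/s$ is non-increasing. Substituting $s=\ln(1+u)$, we see that
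\[
\chi(u)=\frac1{\ln(1+u)}-\frac1u
\]
is non-increasing on $(0,\infty)$ and tends to $1/2$ as $u\to0$. Since $\eta/\mu=1-\eta\chi(\mu)$, for $\alpha\ge1$ we have
\begin{equation}\label{eq:Lambda}
\Lambda(\alpha,\eta)=1+\eta\bigl(\alpha\chi(\alpha\mu)-\chi(\mu)\bigr)\le1+\frac{(\alpha-1)\eta}2 .
\end{equation}

The first lemma replaces an exponential constraint by a linear one.

\begin{lemma}\label{lem:linear}
Let $\eta,\alpha>0$ and $\kappa\ge1$. There are $a,c>0$ with
\[
a\kappa+c\alpha=\frac{\alpha\eta}{\ln(1+\alpha\mu/\kappa)}\le\kappa\Lambda(\alpha,\eta)
\]
such that, for all non-negative vectors $p,\ell$ and all $L\ge\max_j\ell_j$,
\[
a\,(p\cdot\ell)+cL\le1\quad\Longrightarrow\quad\sum_jp_j(e^{\eta\ell_j}-1)\le\mu .
\]
\end{lemma}

\begin{proof}
Let $\Phi(L)=\frac\mu\eta F(\eta L)$ and $L_0=\frac1\eta\ln(1+\alpha\mu/\kappa)$, so that $\Phi(L_0)=\kappa L_0/\alpha$. The tangent to $\Phi$ at $L_0$ has negative slope and positive intercept. Write it as $L\mapsto(1-cL)/a$ with $a,c>0$. Evaluating it at $L_0$ gives $a\kappa+c\alpha=\alpha/L_0$, which is the stated value. This is at most $\kappa\Lambda(\alpha,\eta)$ because $\ln(1+u/\kappa)\ge\ln(1+u)/\kappa$.

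If $a(p\cdot\ell)+cL\le1$, then $p\cdot\ell\le\Phi(L)$ by convexity. Also $e^{\eta\ell_j}-1=\mu\ell_j/\Phi(\ell_j)\le\mu\ell_j/\Phi(L)$. Multiply by $p_j$ and sum.
\end{proof}

The second lemma constructs the weights. It allows each resource its own lag $\Delta_j$.

\begin{lemma}\label{lem:weights}
Let $\theta>0$, $H_j=1+\Delta_j$ and $\eta_j=\theta/H_j$. Choose numbers $0<\gamma_j\le e^{\eta_j}-1$, and put
\[
\delta=\frac{\gamma_{\max}\sqrt{\nu/\gamma_{\min}}}{2\sinh(\theta/2)}.
\]
There is a set of \emph{safe} backlog vectors that contains $0$ and whose members satisfy $b_j\le\Delta_j$ for all $j$. For each safe $b$ there are weights $p\ge0$ such that:
\begin{enumerate}
\item[(i)] $p\cdot\ell(x)\le(1+\delta)^2$ for every $x\in P$;
\item[(ii)] if the next block has loads $\ell$ with $\sum_jp_j(e^{\eta_j\ell_j}-1)/\gamma_j\le1$, then the next backlog is safe.
\end{enumerate}
\end{lemma}

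\begin{proof}
For $0\le h<H_j$ let $\phi_j(h)=1/(e^{\theta-\eta_jh}-1)$. These increasing functions have the common value $f_0=1/(e^\theta-1)$ at $0$. Since $f_0(1+f_0)=1/(4\sinh^2(\theta/2))$, we have $\delta^2=\gamma_{\max}^2\nu f_0(1+f_0)/\gamma_{\min}$.

Let $f=\phi_j(h)$, $y\ge 0$ and $u=e^{\eta_jy}-1$. Then $h+y<H_j$ exactly when $fu<1$, and in that case direct substitution gives
\begin{equation}\label{eq:step}
\phi_j(h+y)-\phi_j(h)=\frac{f(1+f)u}{1-fu}.
\end{equation}

Put $N=\delta/\gamma_{\max}$ and $M=(1+\gamma_{\min})N$. For a backlog $b$ let $J=\{j:b_j>0\}$. Call $b$ safe if $b_j+1<H_j$ for all $j\in J$ and
\[
\sum_{j\in J}\bigl(\phi_j(b_j+1)-f_0\bigr)\le M .
\]
For a safe $b$, write $f_j=\phi_j(b_j)$, $S=\sum_j(f_j-f_0)$ and $R=M-S$. Only resources in $J$ contribute to $S$. By safety and \eqref{eq:step} with $y=1$,
\begin{equation}\label{eq:room}
R\ \ge\ \sum_{j\in J}\bigl(\phi_j(b_j+1)-f_j\bigr)\ \ge\ \sum_{j\in J}\gamma_jf_j(1+f_j)\ \ge\ \gamma_{\min}S .
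\end{equation}
It follows that $S\le N$ and $R\ge\gamma_{\min}N>0$. Define
\[
p_j=\frac{\gamma_jf_j(1+f_j)}R+\gamma_jf_j .
\]

For (i), a feasible block has $\ell_j\le1$ and $\sum_j\ell_j\le\nu$. Using \eqref{eq:room} inside $J$, and $f_j=f_0$ outside it,
\[
\sum_j\frac{\gamma_jf_j(1+f_j)}R\,\ell_j\le1+\frac{\gamma_{\max}f_0(1+f_0)\nu}{\gamma_{\min}N}=1+\delta .
\]
Also $\sum_j\gamma_jf_j\ell_j\le\gamma_{\max}(S+f_0\nu)\le\delta+\delta^2$. The two bounds add up to $(1+\delta)^2$.

For (ii), let $u_j=e^{\eta_j\ell_j}-1$, $X=\sum_jf_j(1+f_j)u_j/R$ and $Y=\sum_jf_ju_j$. The hypothesis says that $X+Y\le1$. Since $Y>0$ implies $X>0$, we have $f_ju_j\le Y<1$. So $h_j=b_j+\ell_j$ is less than $H_j$, and by \eqref{eq:step},
\[
\sum_j\bigl(\phi_j(h_j)-f_0\bigr)\le S+\frac{RX}{1-Y}\le M .
\]
All terms of this sum are non-negative, and each positive coordinate of the next backlog equals $h_j-1$. The next backlog is therefore safe.
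\end{proof}

The third lemma gives the lower bounds. For integers $\alpha\ge2$ and $r\ge1$, let $W_{\alpha,r}$ have $n=\alpha r$ resources and one operation for every set $S$ of $r$ resources. This operation uses one unit of each resource in $S$. A feasible block has at most $\alpha$ units of operations, and a partition of the resources attains this. So $\alpha_1=\alpha$ and $\nu=\alpha r$.

\begin{lemma}\label{lem:lower}
Let $\eta>0$, $\Delta\ge0$ and $E=e^{\eta\Delta}/r$. Then
\begin{align}
\lambda_1(W_{\alpha,r},\Delta)&\ge1+\eta\Bigl(\alpha\chi\bigl(\alpha\mu(1+E)\bigr)-\chi(\mu)\Bigr),\label{eq:low1}\\
\lambda_k(W_{\alpha,r},\Delta)&\ge\frac r{r+k}\cdot\frac{\alpha\eta}{\ln\bigl(1+\alpha\mu/(1-kE)\bigr)}\qquad\text{if }kE<1.\label{eq:lowk}
\end{align}
\end{lemma}

\begin{proof}
Let $\lambda_0$ be the claimed bound. Suppose that a rule has lag $\Delta$ and loss $\lambda<\lambda_0$, and put $\rho=\lambda_0/\lambda>1$. At any reachable backlog $b$, let $Z=\sum_je^{\eta b_j}$ and $q_j=e^{\eta b_j}/Z$. Then $n\le Z\le ne^{\eta\Delta}$. Write $q(S)=\sum_{j\in S}q_j$ and
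\[
G(z)=\frac\eta{\ln(1+\mu/z)}=\frac{\eta z}\mu+\eta\chi(\mu/z).
\]
In every round we will find an operation $S$ and a number $0<z\le q(S)$ such that $S$ costs at most $G(z)/\rho$ in each dimension. The builder then includes $\rho/G(z)$ units of $S$. This multiplies $Z$ by at least
\[
e^{-\eta}\Bigl(1+q(S)\bigl((1+\mu/z)^\rho-1\bigr)\Bigr)\ge e^{-\eta}(1+\rho\mu)>1,
\]
by Bernoulli's inequality. The last factor is the same in every round, which contradicts the bound on $Z$.

For \eqref{eq:low1}, sort the resources by $q_j$ and deal them cyclically into sets $S_1,\dots,S_\alpha$. The masses $z_i=q(S_i)$ sum to $1$ and differ by at most $q_{\max}$, so $z_i\ge1/\alpha-q_{\max}$. Also $q_{\max}\le e^{\eta\Delta}q_{\min}\le Ez_i$. Hence $z_i\ge1/(\alpha(1+E))$, and by monotonicity of $\chi$,
\[
\sum_iG(z_i)=\frac\eta\mu+\eta\sum_i\chi(\mu/z_i)\ge\lambda_0 .
\]
One unit of each $S_i$ forms a feasible block, so their costs sum to at most $\lambda=\lambda_0/\rho$. Some $S_i$ therefore costs at most $G(z_i)/\rho$.

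For \eqref{eq:lowk}, apply linear programming duality to the loss of each dimension $s$. It gives $y^s\in\R^n$ with $\sum_jy^s_j\le\lambda$ such that each operation $S$ costs at most $\sum_{j\in S}y^s_j$ in that dimension. Let $\tau=(r+k)/n$. The condition $kE<1$ implies $k<r$, so $\tau\le1$. The polytope
\[
\Bigl\{v\in[0,1]^n:\ \sum_jv_j=r+k,\quad y^s\cdot v\le\tau\lambda\text{ for all }s\Bigr\}
\]
contains $\tau\mathbf 1$, so it has a vertex $v$ with $q\cdot v\ge\tau$. A vertex has at most $k+1$ fractional coordinates. Their sum is an integer, and hence is at most $k$. So at least $r$ coordinates equal $1$, and we let $S$ consist of $r$ of them.

The coordinates of $v$ outside $S$ sum to $k$, and $q_{\max}\le e^{\eta\Delta}/n=E/\alpha$. Therefore $q(S)\ge\tau-kE/\alpha\ge z$, where $z=(1-kE)/\alpha$. In every dimension $S$ costs at most $\tau\lambda$. This equals $G(z)/\rho$, because $\lambda_0=G(z)/\tau$.
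\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Observation~\ref{obs:basic}]
If a fixed measure admits an infeasible block, then repeating that block makes a backlog unbounded. If a rule has loss $\lambda<1$, the same happens when builders repeat $x/\lambda$, where $x\in P$ saturates a resource. Finally, the first block has loads at most $1+\Delta$, so $(1+\Delta)A^1$ represents $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $A$ be the representing measure. Apply Lemma~\ref{lem:weights} with $\Delta_j=\Delta$, $\theta=\eta(1+\Delta)$ and $\gamma_j=\mu$, which gives the stated $\delta$. Take $a$ and $c$ from Lemma~\ref{lem:linear} with $\kappa=(1+\delta)^2$. At a safe backlog with weights $p$, announce
\[
A^t_{is}=a\sum_jp_jw_{ij}+cA_{is},\qquad\text{so that}\qquad A^t(x)=a\,p\cdot\ell(x)+cA(x).
\]
By Lemma~\ref{lem:weights}(i), its loss is at most $a\kappa+c\alpha\le\kappa\Lambda(\alpha,\eta)$. If it admits $x$, then Lemma~\ref{lem:linear} with $L=A(x)$ gives the hypothesis of Lemma~\ref{lem:weights}(ii). By induction every backlog is safe, so the lag is $\Delta$.

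For the last statement take $\alpha=\alpha_1$, $\eta=\eps/\alpha\le1$ and $e^{\eta\Delta}=90r/\eps$. Then $\nu\mu\le(e-1)r\eps$ and $4\sinh^2(\theta/2)\ge e^\theta-2\ge88r/\eps$, so $\delta\le\eps/7$. By \eqref{eq:Lambda} the loss is at most
\[
(1+\eps/7)^2(1+\eps/2)\le(1+\eps/3)(1+\eps/2)\le1+\eps.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
Every system in $\mathcal W(\alpha,r)$ has $\nu\le\alpha r$, and $W_{\alpha,r}$ belongs to this class.

(a) Fix $\xi\in(0,1)$. All the estimates below are uniform in $\alpha\ge2$ and $r\ge1$. For the upper bound, take
\[
\eta=\frac{2(1-\xi)\eps}{\alpha-1},\qquad\Delta=\frac1\eta\ln\frac r{\eps^{1+\xi}} .
\]
Then $\alpha\mu=O(\eps)$, so in Theorem~\ref{th:upper} we have $\delta^2=O(\eps^{2+\xi})$. By \eqref{eq:Lambda} the loss is at most $(1+o(\eps))(1+(1-\xi)\eps)$, which is less than $1+\eps$ for small $\eps$. For the lower bound, take
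\[
\eta=\frac{2(1+\xi)\eps}{\alpha-1},\qquad\Delta=\frac1\eta\ln\frac r{\eps^{1-\xi}} .
\]
Then $E=\eps^{\xi-1}$ and $\alpha\mu(1+E)=O(\eps^\xi)$. Both values of $\chi$ in \eqref{eq:low1} tend to $1/2$, so the loss is at least $1+(1+\xi-o(1))\eps$. This exceeds $1+\eps$ for small $\eps$.

For small $\eps$, the least lag thus lies between $\frac{1-\xi}{1+\xi}$ and $\frac{1+\xi}{1-\xi}$ times $\frac{\alpha-1}{2\eps}\ln\frac r\eps$. Since $\xi$ was arbitrary, the claim follows.

(b) Let $\Delta=(\ln r)/\eta$. Apply Theorem~\ref{th:upper} with any fixed rate $\eta'>\eta$. Then $\delta^2=O(r^{1-\eta'/\eta})\to0$, so the limit superior is at most $\Lambda(\alpha,\eta')$. Apply \eqref{eq:lowk} with any fixed rate $0<\eta'<\eta$. Then $E=r^{\eta'/\eta-1}\to0$, so the limit inferior is at least $\Lambda(\alpha,\eta')$. Now let $\eta'\to\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pure}]
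If builders use only one pure operation per resource, suitably scaled, then a rule for $W$ becomes a rule for $W_{n,1}$ with the same loss and lag. Also $W\in\mathcal W(n,1)$. Part (a) therefore follows from Theorem~\ref{th:sharp}(a). For part (b), write $H=1+\Delta$.

\medskip\noindent\emph{Lower bound.} Consider a rule for $W_{n,1}$ with loss $\lambda\ge1$. In each round the admitted blocks form a polytope inside $[0,H]^n$ that contains $\mathbf 1/\lambda$. It is defined by non-negativity and $k$ further inequalities, so each vertex has at most $k$ non-zero coordinates. Choose a random vertex $x$ with $\mathbb E[x]=\mathbf 1/\lambda$. Then $n/\lambda\le kH$. By Cauchy--Schwarz and Jensen, $\mathbb E\sum_jx_j^2\ge n^2/(k\lambda^2)$.

Let $V=\sum_j(b_j+1)^2$. After the block $x$, its value is at least $\sum_j(b_j+x_j)^2$. So the expected increase of $V$ is at least
\[
\frac{n^2}{k\lambda^2}-n-2\Bigl(1-\frac1\lambda\Bigr)n\Delta .
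\]
In every round some vertex achieves at least this increase. Since $V$ is bounded, the expression is not positive, which means that
\[
\frac nk-1\le(\lambda-1)(\lambda+1+2\lambda\Delta).
\]
If $\lambda\le2$, this and $n/k\ge2$ give $\lambda-1\ge n/(8kH)$. If $\lambda>2$, then $\lambda-1\ge\lambda/2\ge n/(2kH)$.

\medskip\noindent\emph{Upper bound.} Split the resources into $\lfloor k/2\rfloor$ groups, each of size at most $d=\lceil n/\lfloor k/2\rfloor\rceil\le4n/k$. It suffices to handle one group with two dimensions and loss $1+84d/H$. All sums below are over this group.

Suppose first that $H\ge42d$. On $[0,H)$ let $f(h)=H/(H-h)$ and $\psi(h)=f(h)-1-h/H$. The function $\psi$ is non-negative and convex, with $\psi(0)=\psi'(0)=0$ and $H\psi'=f^2-1\ge\psi$. We maintain the invariant that all $b_j+1<H$ and $\sum_{j:b_j>0}\psi(b_j+1)\le d$.

Put $f_j=f(b_j)$ and $R=d-\sum_j\psi(b_j)$. Convexity and the invariant give $R\ge\sum_j\psi'(b_j)\ge(d-R)/H$, so $R\ge d/(2H)$. Since $f\le\psi+2$, we also have $\sum_jf_j\le3d$. Announce the two limits
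\[
\sum_jf_j\ell_j\le3d,\qquad\sum_j\psi'(b_j)\ell_j\le\Bigl(1-\frac{21d}H\Bigr)R .
\]
Feasible blocks have $\ell_j\le1$, so the loss is at most $(1-21d/H)^{-1}\le1+42d/H$.

An admitted block has $f_j\ell_j\le3d<H$, and so $b_j+\ell_j<H$. Since $f_j\ge1$, it also has $\sum_jf_j\ell_j^2\le9d^2\le18dHR$. Therefore
\begin{align*}
\sum_j\bigl(\psi(b_j+\ell_j)-\psi(b_j)\bigr)
&=\sum_j\frac{\psi'(b_j)\ell_j+f_j\ell_j^2/H^2}{1-f_j\ell_j/H}\\
&\le\frac{(1-21d/H)R+18dR/H}{1-3d/H}=R .
\end{align*}
Thus $\sum_j\psi(b_j+\ell_j)\le d$, which gives the invariant for the next backlog.

If $H<42d$, let $s=42d/H$. Run the rule for lag $42d-1$, which has loss $2$, on the blocks $sx^t$. The resulting loss is $2s=84d/H$. The load over an interval $T$ is at most $(|T|-1+42d)/s\le|T|+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:every}]
The first announced measure must enforce the burst capacities, so the lower bound follows as in Observation~\ref{obs:basic}.

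For the upper bound, write $\beta=\beta_k$ and $H_j=1+\Delta_j$, and let $A$ attain $\beta$. Discard unused resources. For each remaining $j$, divide both column $j$ of $W$ and $H_j$ by $\sigma_j=\max_{x\in P}\ell_j(x)\le1$. This changes neither $P$ nor $\beta$. A lag guarantee for the new system bounds the original load over an interval $T$ by $\sigma_j(|T|-1)+1+\Delta_j\le|T|+\Delta_j$. So we may assume that every resource is saturated by some feasible block. With $H=\min_jH_j$, we then have $1/H\le\min\{1,\beta\}$.

Next, lower each $H_j$ to $H'_j=\min\{H_j,nH\}$. The $k$-dimensional measure
\[
A'(x)=A(x)+\frac1{nH}\sum_j\ell_j(x)
\]
has loss at most $2\beta$ and satisfies $A'(x)\ge\ell_j(x)/H'_j$ for all $j$. Apply Lemma~\ref{lem:weights} to the lags $H'_j-1$, with $\theta=\ln(3+n^2/\beta)\ge1$ and $\gamma_j=\eta_j=\theta/H'_j$. Here $\gamma_{\max}=\theta/H$, $\gamma_{\max}/\gamma_{\min}\le n$ and $\nu\le n$. Hence
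\[
\delta^2\le\frac{\theta n^2}{H(e^\theta-2)}\le\theta\beta\min\{1,\beta\}.
\]
Announce $A^t(x)=p\cdot\ell(x)+\frac\theta2A'(x)$. Its loss is at most
\[
(1+\delta)^2+\theta\beta\le1+2\sqrt\theta\,\beta+2\theta\beta\le1+4\theta\beta .
\]
If it admits $x$, put $s=\theta A'(x)$, so that $s\ge\eta_j\ell_j$ for all $j$. Then $p\cdot\ell\le1-s/2\le F(s)$, and
\[
\sum_jp_j\frac{e^{\eta_j\ell_j}-1}{\eta_j}=\sum_j\frac{p_j\ell_j}{F(\eta_j\ell_j)}\le\frac{p\cdot\ell}{F(s)}\le1 .
\]
By Lemma~\ref{lem:weights}(ii), every backlog is safe.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
We use the standard normalization by the proportionally fair point: choose the units of the operations so that $\mathbf 1$ maximizes $\sum_i\ln x_i$ over $P$. Then $\mathbf 1\in P$, and first-order optimality gives $\sum_ix_i\le m$ on $P$.

Let $z\ge0$ be the vector of unexecuted operations, initially $0$. We maintain the invariant $\sum_ie^{\eta z_i}\le M$, where $M=e^{\eta\Delta}$. It implies that $z\le\Delta\mathbf 1$, and so $z\in\Delta P$.

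Let $\psi(s)=e^{\eta s}-1-\eta s$ for $s\ge0$, and $\psi(s)=0$ for $s<0$. This function is convex and continuously differentiable. In the current slot, execute a point $y\in P$ that minimizes $\sum_i\psi(z_i-y_i)$. Since $P$ is downward closed, we may take $y\le z$. Put
\[
v_i=e^{\eta(z_i-y_i)}-1\ge0,\qquad V=\sum_iv_i,\qquad R=M-m-V .
\]
Optimality of $y$ gives $v\cdot x\le v\cdot y$ for all $x\in P$, and in particular $V\le v\cdot y$. Using the invariant, then the tangent to $e^{\eta s}-1$ at $s=1$, and then $\eta e^\eta\ge\mu$, we get
\[
R\ge\sum_i(1+v_i)(e^{\eta y_i}-1)\ge\sum_iv_i\bigl(\mu+\eta e^\eta(y_i-1)\bigr)\ge\mu\,v\cdot y .
\]
In particular $R\ge\mu V=\mu(M-m-R)$, so $R\ge\mu e^{-\eta}(M-m)>0$. The weights $p_i=\mu(1+v_i)/R$ therefore satisfy
\[
p\cdot x\le\frac{\mu(v\cdot y+m)}R\le\kappa\qquad\text{for all }x\in P .
\]

Take $a$ and $c$ from Lemma~\ref{lem:linear} with $\alpha=m$, and charge $ap_i+c$ for operation $i$. The loss is at most $a\kappa+cm$, which is the stated value. For an admitted block $x$, the lemma with $\ell=x$ and $L=\sum_ix_i$ gives $\sum_i(1+v_i)(e^{\eta x_i}-1)\le R$. The new queue $z'=z-y+x$ thus has $\sum_ie^{\eta z'_i}\le m+V+R=M$, and the invariant is preserved.

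Over an interval $T$, the sum of the admitted blocks is at most the sum of the executed points plus the final queue. So it lies in $(|T|+\Delta)P$.

For the last statement, fix $\xi\in(0,1)$ and take $\eta=2(1-\xi)\eps/(m-1)$ and $M=m/\eps^{1+\xi}$. Then $\kappa=1+o(\eps)$, and by \eqref{eq:Lambda} the loss is at most $\kappa\Lambda(m,\eta)\le1+\eps$ for small $\eps$. Letting $\xi\to0$ gives the upper bound on the lag. The lower bound is Theorem~\ref{th:pure}(a) for $P=[0,1]^m$.
\end{proof}

\begin{proof}[Proof of Observation~\ref{obs:use}]
(a) We may assume that $\lambda\sigma<1$ and that some transaction is left out. Each transaction costs at most $\lambda\sigma$ gas, so the prefix uses at least $1-\lambda\sigma$. It is an optimal fractional knapsack solution for the gas that it uses. Any feasible selection uses at most $\lambda$ gas. The fractional knapsack value is a non-negative, non-decreasing and concave function of the budget, so the ratio of values is at least $(1-\lambda\sigma)/\lambda$.

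(b) Divide time into epochs of $D$ blocks. Keep each announced measure for a whole epoch, and then give the rule the average block of that epoch, which is admitted by convexity. An interval $T$ is covered by consecutive epochs of total length at most $|T|+2D$. Its load on each resource is therefore at most $|T|+2D+D\Delta$.
\end{proof}

\end{document}
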